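# On the Worst-Case Equivalence of Linear and Semidefinite Approaches to the Minimization of Forms on the Simplex

Claude

*Autonomous unpublished manuscript*

The minimum of a form on the standard simplex can be bounded from below by a linear and by a semidefinite hierarchy. De Klerk, Laurent and Parrilo proved that each has two equivalent descriptions, of Pólya type and of Schmüdgen–Putinar type. We show that, when the number of variables is unrestricted, the linear and the semidefinite hierarchy also have exactly the same worst-case relative error, for every degree $d\ge2$ and at every level $r\ge0$. We give a formula for this error. It is asymptotic to $\sinh^2\sqrt{2d^3/(9r)}$ when $d\to\infty$ and $d^3/r$ stays bounded.

## 1 Introduction

### 1.1 Linear and semidefinite bounds on the simplex

Let $p$ be a form of degree $d\ge2$ in $n$ variables, and put $\sigma(x):=\sum_i x_i$. The quantity to be computed is

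$$p_{\min}:=\min\ p(x)\quad\text{s.t.}\quad x\in\Delta:=\{x\in\mathbb R^n_+\mid\sigma(x)=1\}.$$

The maximum over $\Delta$ is written $p_{\max}$. Let $\tilde p(x):=p(x_1^2,\dots,x_n^2)$. Each integer $r\ge0$ gives a linear and a semidefinite bound:

$$p_L^{(r)}:=\max\ t\quad\text{s.t.}\quad (p-t\sigma^d)\,\sigma^r\ \text{has nonnegative coefficients},$$

$$p^{(r)}:=\max\ t\quad\text{s.t.}\quad(\tilde p-t\|x\|^{2d})\,\|x\|^{2r}\ \text{is a sum of squares}.$$

Both are nondecreasing in $r$, and $p_L^{(r)}\le p^{(r)}\le p_{\min}$. They converge to $p_{\min}$ by Pólya's theorem [19]. Our starting point is the following equivalence.

**Theorem 1 (de Klerk, Laurent and Parrilo [14]).** *The bound $p_L^{(r)}$ (resp., $p^{(r)}$) is the largest $t$ for which $\tilde p-t$ is congruent modulo $1-\|x\|^2$ to an even polynomial with nonnegative coefficients (resp., to a sum of squares) of degree at most $2(r+d)$.*

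This reduces four hierarchies to two, and relates those two only by the inequality $p_L^{(r)}\le p^{(r)}$. To compare them further, consider the worst-case relative errors

$$E_L(d,r):=\sup_p\frac{p_{\min}-p_L^{(r)}}{p_{\max}-p_{\min}},\qquad E(d,r):=\sup_p\frac{p_{\min}-p^{(r)}}{p_{\max}-p_{\min}}.$$

Here $p$ runs over all forms of degree $d$, in any number of variables, that are not constant on $\Delta$. These quantities govern the use of the hierarchies as polynomial time approximation schemes.

Bomze and de Klerk [8] obtained such a scheme for $d=2$. De Klerk, Laurent and Parrilo [15] gave the bounds $E_L(2,r)\le 1/(r+1)$, $E_L(3,r)\le4/(r+1)$ and

$$E_L(d,r)\le\left(\frac{r!\,(r+d)^d}{(r+d)!}-1\right)\binom{2d-1}{d}d^d. \tag{1}$$

Sun [20] refined this analysis, with the same factor $\binom{2d-1}{d}d^d$.

Several results suggest that $E$ should be much smaller than $E_L$. For fixed $n$ the linear error can be of order $1/r$. The semidefinite error is $O(1/r^2)$ by Fang and Fawzi [12], and Blomenhofer et al. [5] have announced, with formal proofs, the optimal rate $O(1/r^4)$ on the sphere. The constants in these rates depend on $n$. For the quadratic forms encoding the stability number $\alpha$ of a graph, Baek and Vargas [3] proved that the semidefinite bound is exact at level $\alpha-1$, whatever the number of variables.

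Our main result is that, after adding variables, the semidefinite hierarchy inherits every error of the linear one, with no change of degree or level.

**Theorem 2.** *Let $p$ be a form of degree $d\ge2$ and let $\varepsilon>0$. There are forms $f$ and $g$ of degree $d$, in more variables, such that:*

(i) *$f_{\min}=p_{\min}$, $f_{\max}=p_{\max}$, and $f^{(r)}\le p_L^{(r)}+\varepsilon$ for all $r\ge0$;*

(ii) *$|g^{(r)}-p_L^{(r)}|\le\varepsilon$ for all $r\ge0$.*

Part (i) preserves the range of $p$. Part (ii) reproduces its whole sequence of linear bounds, but makes no claim about $g_{\max}$. By (i), all four hierarchies of Theorem 1 have the same worst-case error. To describe it, set

$$\Lambda(d,r):=\frac12\min_{\substack{A\subseteq\{1,\dots,r+d\}\\|A|=d}}\left(\sum_{k\in A}\ \prod_{l\in A\setminus\{k\}}\frac{k}{|k-l|}\ -1\right).$$

**Theorem 3.** *For all $d\ge2$ and $r\ge0$,*

$$E(d,r)=E_L(d,r)=\Lambda(d,r).$$

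*In particular, $E(2,r)=1/(r+1)$ and $E(3,r)=4/(r+1)$.*

Thus the quadratic and cubic bounds of [15] cannot be improved at any level by passing to sums of squares. We know of no earlier determination of $E(d,r)$ for general $d$, even up to constant factors. Its size is as follows, where $T_j$ is the Chebyshev polynomial of degree $j$.

**Theorem 4.** (i) *For $d\ge2$, $r\ge0$ and $1\le m\le d-1$,*

$$T_{d-m}\Big(1+\frac{2m}{r+d-m}\Big)\le1+2E(d,r)\le T_{d-1}\Big(1+\frac d{r+1}\Big).$$

(ii) *If $d\to\infty$ and $d^3/r$ stays bounded, then*

$$E(d,r)=(1+o(1))\,\sinh^2\sqrt{\frac{2d^3}{9r}}.$$

Theorems 2 and 3 are proved in Section 2, and Theorem 4 in Section 3.

### 1.2 Notation

Throughout, $N:=r+d$ and $[N]:=\{1,\dots,N\}$. The symbols $\sigma$ and $\Delta$ refer to the variables of the form under discussion. For a set $B$ of indices, $x^B:=\prod_{i\in B}x_i$. The polynomials

$$\varphi_j(t):=\prod_{i=1}^{j-1}(1-it)\qquad(j\ge1)$$

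satisfy $\varphi_j(0)=1$, and $\varphi_1,\dots,\varphi_d$ form a basis of the polynomials of degree at most $d-1$.

A form $p$ of degree $d$ has a unique symmetric tensor $P_p$ with $p=\sum P_p(i_1,\dots,i_d)\,x_{i_1}\cdots x_{i_d}$. The tensor of $p\sigma^r$ is obtained by symmetrizing $P_p$, and that of $\sigma^N$ is identically 1. Hence

$$p_L^{(r)}=\min_{z\in[n]^N}\ \mathbb E_\pi\,P_p(z_{\pi(1)},\dots,z_{\pi(d)}), \tag{2}$$

where $\pi$ is a uniformly random permutation of $[N]$.

Graphs are finite and simple. An *ordered $j$-clique* is a sequence of $j$ distinct, pairwise adjacent vertices.

## 2 The Linear and Semidefinite Bounds Have the Same Worst Case

We first reduce the linear bound to the value at $0$ of a univariate polynomial. We then realize that polynomial on an arbitrary graph with no $(N+1)$-clique. Finally we choose a graph on which sums of squares give no advantage.

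Averaging to obtain a polynomial in $1/k$ is familiar from quantum query complexity; see Aaronson and Shi [1] and, especially, Zhandry [21].

**Lemma 1.** *Given $p$ and $r$, there are a symmetric form $F$ of degree $d$ in $N$ variables and a polynomial $h$ of degree at most $d-1$ such that:*

(a) *$P_F(1,\dots,d)=p_L^{(r)}$, and $F_L^{(s)}\ge p_L^{(s)}$ for all $s\ge0$;*

(b) *$h(0)=p_L^{(r)}$, and $p_{\min}\le h(1/k)\le p_{\max}$ for all $k\in[N]$.*

*Proof.* Let $z$ attain the minimum in (2), let $e_1,\dots,e_n$ be the vertices of $\Delta$, and put

$$F(y):=\mathbb E_\pi\ p\Big(\sum_{i=1}^Ny_i\,e_{z_{\pi(i)}}\Big).$$

Then $P_F(1,\dots,d)=p_L^{(r)}$. Each substitution in this average sends $\sigma(x)$ to $\sigma(y)$ and preserves nonnegativity of coefficients. This proves (a), and shows that $p_{\min}\le F\le p_{\max}$ on the simplex.

The value $P_F(i_1,\dots,i_d)$ depends only on the partition of $[d]$ that records which indices coincide. Let $a_j$ be the sum of these values over the partitions with $j$ blocks, and put $h(t):=\sum_{j=1}^da_jt^{d-j}\varphi_j(t)$. For $k\in[N]$,

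$$F(1/k,\dots,1/k,0,\dots,0)=k^{-d}\sum_{j=1}^da_j\,k(k-1)\cdots(k-j+1)=h(1/k).$$

Since $h(0)=a_d=P_F(1,\dots,d)$, (b) follows. ∎

Given $h=\sum_{j=1}^dc_j\varphi_j$ and a graph $G$, define a form of degree $d$, with one variable per vertex, by

$$h_G:=\sum_{j=1}^dc_j\,\kappa_j\,\sigma^{d-j},\qquad\kappa_j:=\sum_{\text{ordered cliques }(v_1,\dots,v_j)}x_{v_1}\cdots x_{v_j}.$$

The tensor of $\kappa_j\sigma^{d-j}$ takes values in $[0,1]$ and equals 1 on ordered $d$-cliques. Therefore

$$|P_{h_G}|\le\sum_j|c_j|,\qquad P_{h_G}=h(0)\ \text{ on ordered $d$-cliques}. \tag{3}$$

The next lemma is the weight-shifting argument of Motzkin and Straus [18], as extended by Bollobás [7].

**Lemma 2.** *If $G$ has no $(N+1)$-clique, then the minimum and the maximum of $h_G$ on $\Delta$ belong to $\{h(1/k)\mid k\in[N]\}$.*

*Proof.* On $\Delta$, $h_G$ agrees with the multiaffine polynomial $\sum_jc_j\kappa_j$. Take a minimizer $x$ with smallest support, and two vertices $u\ne v$ of the support. Vary $x_u,x_v$ while keeping their sum fixed. The function cannot be constant on this segment, because an endpoint has smaller support.

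If $u,v$ were nonadjacent, the function would be affine on the segment with an interior minimum, hence constant. So the support is a clique. By symmetry, the function on the segment is then $a+bx_ux_v$ with $b\ne0$, and stationarity gives $x_u=x_v$.

Thus $x$ is uniform on a clique of some size $k\le N$, and $\kappa_j(x)=\varphi_j(1/k)$. For the maximum, replace $h$ by $-h$. ∎

We use the graphs of Bishnoi, Ihringer and Pepe [4], with unit vectors in place of projective points. Let $q$ be an odd prime and let $\xi\in\mathbb F_q$ be a nonsquare. Equip $\mathbb F_q^{N+1}$ with the bilinear form

$$\langle u,v\rangle:=u_1v_1+\dots+u_Nv_N+\xi u_{N+1}v_{N+1}.$$

The vertices of $G_q$ are the unit vectors, those with $\langle v,v\rangle=1$. Two vertices are adjacent when they are orthogonal. There is no $(N+1)$-clique, since its Gram determinant would be equal both to $1$ and to $\xi$ times a square.

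The orthogonal complement of a $j$-clique is nondegenerate, with dimension $m=N+1-j$ and nonsquare discriminant. By [16, Theorems 6.26 and 6.27], its number $s_m$ of unit vectors depends only on $q$ and $m$, and

$$s_m=q^{m-1}\pm q^{\lfloor(m-1)/2\rfloor}\ge\tfrac23q^{m-1}\qquad(m\ge2).$$

So, for $j<N$, all $j$-cliques have the same positive number of common neighbours.

Let $\mathbf v$ be a uniformly random ordered $N$-clique of $G_q$. Any $j$ of its entries form a uniformly random ordered $j$-clique. The following estimate is an instance of the expansion of swap walks [2, 11]. We include a direct proof.

**Lemma 3.** *Condition on the values of some entries of $\mathbf v$. Let $X,Y$ be disjoint groups of $a$ and $b$ further entries. Then all real functions $\alpha,\beta$ satisfy*

$$|\operatorname{Cov}(\alpha(X),\beta(Y))|\le\frac{3ab}{\sqrt q}\sqrt{\operatorname{Var}\alpha(X)\,\operatorname{Var}\beta(Y)}.$$

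*Proof.* The case $ab=0$ is trivial. Suppose $a=b=1$. Then $(X,Y)$ is a uniform orthogonal pair of unit vectors in a nondegenerate space $W$ of dimension $m\ge3$. We may assume that $\alpha$ and $\beta$ sum to zero over the unit vectors of $W$.

For $x\in W$, let $\hat\alpha(x)$ be the sum of $\alpha(u)$ over all representations $x=su$ with $s\ne0$ and $u$ a unit vector. There are at most two of them, so $\|\hat\alpha\|^2\le2(q-1)\|\alpha\|^2$ in the unnormalized Euclidean norms. Define $\hat\beta$ likewise. With $\psi(s):=e^{2\pi is/q}$,

$$\sum_{u\perp v}\alpha(u)\beta(v)=\frac1q\sum_{s\ne0}\sum_{u,v}\alpha(u)\beta(v)\psi(s\langle u,v\rangle)=\frac1{q(q-1)}\sum_{x,y\in W}\hat\alpha(x)\hat\beta(y)\psi(\langle x,y\rangle).$$

The matrix $(\psi(\langle x,y\rangle))$ is $q^{m/2}$ times a unitary matrix. So the sum has modulus at most $2q^{m/2-1}\|\alpha\|\|\beta\|$. Dividing by the number $s_ms_{m-1}$ of pairs gives the claim with constant

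$$2q^{m/2-1}/s_{m-1}\le3q^{1-m/2}\le3/\sqrt q.$$

In general we use induction on $a+b$. By symmetry assume $b\ge2$, and let $Y_1$ be one entry of $Y$. Then

$$\operatorname{Cov}(\alpha,\beta)=\operatorname{Cov}(\alpha,\mathbb E[\beta\mid Y_1])+\mathbb E\operatorname{Cov}(\alpha,\beta\mid Y_1).$$

By induction, Cauchy–Schwarz and the law of total variance, the two terms satisfy the estimate with constants $3a/\sqrt q$ and $3a(b-1)/\sqrt q$. ∎

We can now bound the semidefinite hierarchy from above. The functional in the proof is modelled on the pseudo-moments used for planted cliques by Feige and Krauthgamer [13] and by Meka, Potechin and Wigderson [17]. Here it must be positive up to degree $N$ on a graph whose clique number is exactly $N$.

**Proposition 1.** *Let $N\ge2$ and $\delta>0$. There are a graph $G$ with no $(N+1)$-clique and random vertices $w_1,\dots,w_N$ of $G$ such that:*

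(a) *the set $\{w_1,\dots,w_N\}$ is always a clique, and has size $N$ with probability at least $1-\delta$;*

(b) *every form $f$ of degree $d\le N$, with variables indexed by the vertices of $G$, satisfies*

$$f^{(N-d)}\le\mathbb E\,P_f(w_1,\dots,w_d).$$

*Proof.* Take $G=G_q$, and let $n_j$ be its number of ordered $j$-cliques, with $n_0=1$. For a parameter $K\ge1$ and a set $U$ of vertices, put

$$y(U):=K^{|U|}/n_{|U|}\ \text{ if $U$ is a clique},\qquad y(U):=0\ \text{ otherwise}.$$

Define a linear functional on polynomials by $\mathcal L(x^\alpha):=y(\operatorname{supp}\alpha)$. Let $(w_1,\dots,w_N)$ take the value $(z_1,\dots,z_N)$ with probability $y(\{z_1,\dots,z_N\})/\mathcal L(\sigma^N)$.

For each partition of $[N]$ into $j$ blocks, the tuples with that pattern of coincidences have total weight $K^j$. Hence the $w_i$ are distinct with probability $1-O_N(1/K)$, which does not depend on $q$. Fix $K$ so that (a) holds.

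We claim that, for all sufficiently large $q$,

$$\mathcal L(x^Bu^2)\ge0\quad\text{for all sets $B$ and forms $u$ of degree $k$ with }|B|+2k=N. \tag{4}$$

If $B$ is not a clique, the value is zero. Suppose $B$ is a clique. The value is unchanged if, in $u$, we set $x_v=1$ for $v\in B$ and reduce all positive exponents to 1. So we may take $u=\sum_Ic(I)x^I$, where $|I|\le k$ and $I\cap B=\emptyset$.

Condition $\mathbf v$ to begin with a fixed ordering of $B$. In the expansion of $u^2$, split each pair $(I,I')$ into $S=I\cap I'$, $A=I\setminus I'$ and $A'=I'\setminus I$. This gives

$$\frac{\mathcal L(x^Bu^2)}{y(B)}=\sum_{s=0}^k\ \sum_{a,b=0}^{k-s}\frac{K^{s+a+b}}{s!\,a!\,b!}\ \mathbb E\big[c(S\cup A)\,c(S\cup A')\big]. \tag{5}$$

On the right, $S,A,A'$ are the sets formed by disjoint groups of $s,a,b$ further entries of $\mathbf v$. There are enough entries because $s+a+b\le2k$.

Let $\gamma_j:=(\mathbb E\,c(I)^2)^{1/2}$, where $I$ consists of $j$ further entries, and let $\Gamma:=\sum_{j=0}^k\gamma_j^2$. Define

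$$u_s(S):=\sum_{a=0}^{k-s}\frac{K^a}{a!}\,\mathbb E[c(S\cup A)\mid S].$$

Apply Lemma 3 conditionally on $S$, and then Cauchy–Schwarz. Each expectation in (5) differs from

$$\mathbb E\big[\,\mathbb E[c(S\cup A)\mid S]\cdot\mathbb E[c(S\cup A')\mid S]\,\big]$$

by at most $3N^2q^{-1/2}\gamma_{s+a}\gamma_{s+b}$. Therefore (5) is at least

$$\sum_{s=0}^k\frac{K^s}{s!}\,\mathbb E\,u_s^2-C_1q^{-1/2}\,\Gamma,$$

where $C_1$ depends only on $N$ and $K$.

The term $a=0$ of $u_s(S)$ is $c(S)$. Conditional expectation does not increase the $L^2$ norm, so

$$\gamma_s\le(\mathbb E\,u_s^2)^{1/2}+\sum_{a=1}^{k-s}\frac{K^a}{a!}\gamma_{s+a}.$$

Downward induction on $s$ gives $\Gamma\le C_2\sum_s\frac{K^s}{s!}\mathbb E\,u_s^2$, where $C_2$ also depends only on $N$ and $K$. Thus (4) holds as soon as $\sqrt q\ge C_1C_2$.

Finally, let $t=f^{(N-d)}$ and $\Phi:=(f-t\sigma^d)\sigma^{N-d}$. Then $\tilde\Phi$ is a sum of squares of forms. Split each of these forms according to the parities of its exponents, and average over all sign changes of the variables. The cross terms cancel, so $\Phi$ is a sum of terms $x^Bu^2$ as in (4). This decomposition is due to Zuluaga, Vera and Peña; see [14, Proposition 1]. We obtain

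$$0\le\mathcal L(\Phi)=\mathcal L(\sigma^N)\big(\mathbb E\,P_f(w_1,\dots,w_d)-t\big),$$

which is (b). ∎

*Proof of Theorem 2.* We need a way to combine forms $f_j$ of degree $d$ in disjoint sets of variables. Let $\sigma_j$ be the sum of the variables of $f_j$, let $\sigma=\sum_j\sigma_j$, and let $M:=p_{\max}$. The *join* of the $f_j$ is

$$f:=M\sigma^d+\sum_j(f_j-M\sigma_j^d).$$

Setting all other variables to zero recovers $f_j$. Hence $f^{(r)}\le f_j^{(r)}$, and the range of $f$ on the simplex contains that of $f_j$. Also $f_{\max}\le M$ if all $(f_j)_{\max}\le M$. Finally,

$$f-t\sigma^d=\sum_j(f_j-t\sigma_j^d)+(M-t)\Big(\sigma^d-\sum_j\sigma_j^d\Big).$$

So, for $t\le M$, we have $f_{\min}\ge t$ if all $(f_j)_{\min}\ge t$, and $f_L^{(s)}\ge t$ if all $(f_j)_L^{(s)}\ge t$.

Choose $R$ with $p_L^{(R)}\ge p_{\min}-\varepsilon$.

(i) For each $r\le R$, take $h$ from Lemma 1 and $G$ from Proposition 1 with $N=r+d$, and put $f_r:=h_G$. By Lemma 2, its range lies in $[p_{\min},p_{\max}]$. By (3) and Proposition 1,

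$$f_r^{(r)}\le h(0)+2\delta\sum_j|c_j|\le p_L^{(r)}+\varepsilon$$

if $\delta$ is small enough. Let $f$ be the join of $p,f_0,\dots,f_R$. It has the same minimum and maximum as $p$, and satisfies the required inequality for $r\le R$. For $r>R$ we have $f^{(r)}\le p_{\min}\le p_L^{(r)}+\varepsilon$.

(ii) For each $r\le R$, take $F$ from Lemma 1 and $G$ from Proposition 1. Define $g_r$ through its tensor. If the set $\{v_1,\dots,v_d\}$ is a clique, let $P_{g_r}(v_1,\dots,v_d)$ be the value of $P_F$ on a tuple with the same pattern of coincidences. Otherwise let it be a constant $C$. For small $\delta$ and every $C$, Proposition 1 gives

$$g_r^{(r)}\le p_L^{(r)}+2\delta\max|P_F|\le p_L^{(r)}+\varepsilon.$$

Now apply (2) to $g_r$ at a level $s\le R$. If the entries of $z$ form a clique, they take at most $N$ distinct values. The corresponding average then also occurs for $F$, and is at least $F_L^{(s)}\ge p_L^{(s)}$. If they do not form a clique, the average involves $C$ with positive weight, because $d\ge2$. So, for large $C$, we have $(g_r)_L^{(s)}\ge p_L^{(s)}$ for all $s\le R$.

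Let $g$ be the join of $p,g_0,\dots,g_R$. For $r\le R$,

$$p_L^{(r)}\le g_L^{(r)}\le g^{(r)}\le p_L^{(r)}+\varepsilon.$$

For $r>R$, both $g^{(r)}$ and $p_L^{(r)}$ lie in $[p_L^{(R)},p_{\min}]$. ∎

It remains to identify the common error. Call a real polynomial $H$ *admissible* if $\deg H\le d-1$ and $|H(1/k)|\le1$ for all $k\in[N]$. Write $\Lambda=\Lambda(d,r)$.

**Lemma 4.** *Every admissible $H$ satisfies $|H|\le1+2\Lambda$ on $[0,1/N]$. Some admissible $H$ has $H(0)=1+2\Lambda$.*

*Proof.* Let $A\subseteq[N]$ with $|A|=d$. On $[0,1/N]$, the Lagrange basis polynomials for the nodes $1/k$, $k\in A$, have largest modulus at $0$. There the moduli are $\prod_{l\in A\setminus\{k\}}k/|k-l|$. This proves the first assertion.

By linear programming duality, the maximum of $H(0)$ is the minimum of $\sum_k|\lambda_k|$ over all rules $H(0)=\sum_{k\in[N]}\lambda_kH(1/k)$ that are exact in degree $d-1$. There are $d$ equality constraints, so some optimal rule is supported in a set of $d$ nodes. Its weights are then the Lagrange weights. ∎

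*Proof of Theorem 3.* Clearly $E\le E_L$, and Theorem 2(i) gives $E\ge E_L$.

For $p$ nonconstant on $\Delta$, take $h$ from Lemma 1. The polynomial $(p_{\max}+p_{\min}-2h)/(p_{\max}-p_{\min})$ is admissible. Its value at $0$ is $1+2(p_{\min}-p_L^{(r)})/(p_{\max}-p_{\min})$. Hence $E_L\le\Lambda$.

Conversely, let $H$ be admissible with $H(0)=1+2\Lambda$. Here $\Lambda>0$, since $1+1/N-t$ is admissible. Put $h:=(1-H)/2$ and $p:=h_G$, where $G$ is the complete graph on $[N]$. Lemma 2 gives $0\le p\le1$ on $\Delta$. By (2) and (3), $p_L^{(r)}\le h(0)=-\Lambda$. So $p$ is not constant on $\Delta$, and its relative error is at least $\Lambda$.

The Lagrange weights at $0$ sum to 1, so $\Lambda$ is the least possible total modulus of the negative weights. For $d=2$ this is the minimum of $k_1/(k_2-k_1)$ over $k_1<k_2\le N$, namely $1/(N-1)$. For $d=3$ it is the minimum of $k_2^2/((k_2-k_1)(k_3-k_2))$ over $k_1<k_2<k_3\le N$. Since $k_2^2\ge4(k_2-1)$, this is $4/(N-2)$, attained at $(1,2,N)$. ∎

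## 3 The Size of the Common Error

By Theorem 3, we only need to estimate $\Lambda$. The scale $d^3/N$ already appears in Zhandry's inequality [21] for polynomials bounded at all the points $1/k$, which is also proved by interpolation.

*Proof of Theorem 4(i).* For the lower bound, take

$$H(t):=\varphi_m(t)\,T_{d-m}\Big(\frac{N+m-2mNt}{N-m}\Big).$$

It has degree $d-1$ and vanishes at $1/k$ for $k<m$. Both factors are bounded by 1 in modulus on $[1/N,1/m]$. So $H$ is admissible, and $H(0)$ is the stated bound.

For the upper bound, put $c:=1+d/(r+1)$ and $s_j:=c-\cos(j\pi/(d-1))$ for $0\le j\le d-1$. These numbers are positive and increasing, and

$$\sum_{j=1}^{d-1}s_j=(d-1)c+1=Ns_0.$$

Define $k_0:=N$ and $k_j:=\lfloor k_{j-1}s_{j-1}/s_j\rfloor$. For $j\ge1$ we have $k_js_j>k_{j-1}s_{j-1}-s_j$, and hence $k_js_j>Ns_0-\sum_{i=1}^js_i\ge0$. So the $k_j$ are $d$ distinct elements of $[N]$.

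Moreover $k_i/k_j\ge s_j/s_i>1$ for $i<j$. It follows that $k_j/|k_j-k_i|\le s_i/|s_i-s_j|$ for all $i\ne j$. Therefore

$$1+2\Lambda\le\sum_j\prod_{i\ne j}\frac{s_i}{|s_i-s_j|}=T_{d-1}(c).$$

The equality is Lagrange's formula at $s=0$ for $T_{d-1}(c-s)$, which equals $(-1)^j$ at $s_j$. ∎

For part (ii) we use the Tricomi–Carlitz polynomials with parameter 1. They are defined by $\pi_{-1}=0$, $\pi_0=1$ and $\pi_{j+1}=x\pi_j-\pi_{j-1}/(j+1)$. For even indices, Carlitz's orthogonality relation ([9]; see also [10, Chapter VI]) reads

$$\sum_{k\ge1}\mu_k\,\pi_{2i}(k^{-1/2})\,\pi_{2j}(k^{-1/2})=\frac{\delta_{ij}}{(2j+1)!},\qquad\mu_k:=\frac{k^{k-1}e^{-k}}{k!}\asymp k^{-3/2}. \tag{6}$$

Put $C_j:=\pi_{2j}/\pi_{2j}(0)$, an even polynomial of degree $2j$, and $\omega_j:=\sqrt{8j^3/9}$.

**Lemma 5.** *Let $J\ge1$, $0\le j\le J$ and $\rho(x):=\sqrt J|x|+J^2|x|^2$. With absolute implied constants:*

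(a) *$|C_j(x)|\le\exp(\omega_J|x|+O(\rho(x)))$ for $x\in\mathbb C$;*

(b) *$C_j(x)=\cos(\omega_jx)+O(\rho(x))$ for real $x$ with $|x|\le1/J$;*

(c) *$C_j(k^{-1/2})=O\big((1+\omega_Jk^{-1/2})^3\big)$ for integers $k\ge1$;*

(d) *for every even real polynomial $Q$ of degree at most $2J$ and every $x\in\mathbb C$,*

$$|Q(x)|^2\le O(J^{3/2})\,\max_{i\le J}|C_i(x)|^2\sum_{k\ge1}k^{-3/2}Q(k^{-1/2})^2.$$

*Proof.* With $\Gamma$ now denoting the gamma function, put

$$v_i:=2^{i/2}\,\Gamma(i/2+1)\,\pi_i,\qquad\beta_i:=\sqrt2\,\frac{\Gamma(i/2+3/2)}{\Gamma(i/2+1)}.$$

Then $v_{i+1}+v_{i-1}=\beta_ixv_i$ and $C_i=(-1)^iv_{2i}$. The $\beta_i$ increase, by log-convexity of $\Gamma$, and $\beta_i\beta_{i+1}=i+2$. Hence $\beta_i=\sqrt i+O((i+1)^{-1/2})$. In particular, $\sum_{i<j}\beta_{2i}$ and $\sum_{i<j}\beta_{2i+1}$ both equal $\omega_j+O(\sqrt j)$. Relation (6) gives

$$\sum_k\mu_k\,C_j(k^{-1/2})^2=\beta_0/\beta_{2j}. \tag{7}$$

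Put $S_i:=(-1)^iv_{2i+1}$, $a_i:=\beta_{2i}x$ and $b_i:=\beta_{2i+1}x$. The recurrence becomes

$$\binom{C_{i+1}}{S_i}=M_i\binom{C_i}{S_{i-1}},\qquad M_i:=\begin{pmatrix}1-a_ib_i&-b_i\\a_i&1\end{pmatrix},\qquad\binom{C_0}{S_{-1}}=\binom10.$$

The absolute row sums of $M_i$ are at most $\exp(|b_i|+|b_i|^2)$, which proves (a).

For real $|x|\le1/J$, the matrix $M_i$ differs from the rotation through the angle $a_i$ by $O(b_i^2+|b_i-a_i|)$. Summed over $i<J$, these errors are $O(\rho(x))$, which is bounded. Since rotations have norm 1, the product $M_{j-1}\cdots M_0$ differs by $O(\rho(x))$ from the rotation through $\sum_{i<j}a_i$. This proves (b).

Part (c) follows from (b) if $k\ge J^2$. If $k<J^2$, then (7) gives $C_j(k^{-1/2})=O(k^{3/4})=O(J^{3/2})$, while $\omega_Jk^{-1/2}\ge\sqrt{8J/9}$.

For (d), expand $Q$ in the orthogonal system $C_0,\dots,C_J$ and use Cauchy–Schwarz, (7) and $\sum_{i\le J}\beta_{2i}=O(J^{3/2})$. ∎

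We also use two classical facts about an entire function $g$ of exponential type at most $\tau$ [6, Theorems 11.1.2 and 6.8.1]. If $|g|\le1$ on $\mathbb R$, then its $j$th derivative is bounded by $\tau^j$ on $\mathbb R$ (Bernstein). If $g\in L^2(\mathbb R)$, then its Fourier transform is supported in $[-\tau,\tau]$ (Paley–Wiener).

*Proof of Theorem 4(ii).* Put $\omega:=\omega_d$ and $b_d:=\omega/\sqrt N$. Passing to subsequences, we may assume $b_d\to b\in[0,\infty)$. Define

$$\Psi(\tau):=\sum_{j\ge1}\frac{\tau^{2j}b^{2j-2}}{(2j)!}.$$

This equals $(\cosh\tau b-1)/b^2$ if $b>0$, and $\tau^2/2$ if $b=0$. Since $N/r\to1$ and $\cosh b-1=2\sinh^2(b/2)$, it suffices to prove that $2\Lambda/b_d^2\to\Psi(1)$.

*A damping factor.* Fix $\eta\in(0,1/3)$ and let $m:=\lfloor\eta d\rfloor$. Let $U$ be the polynomial of degree $2m-2$ with $U(\sin^2\theta)=(\sin m\theta/(m\sin\theta))^4$, and put $D(t):=\varphi_{m+1}(t)\,U(mt)$. Then $\deg D\le3m$ and $D(0)=1$. Also

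$$0\le D(1/k)\le\min\{1,k^2/m^6\}\qquad(k\ge1), \tag{8}$$

because $D(1/k)=0$ for $k\le m$, and $0\le U(s)\le\min\{1,m^{-4}s^{-2}\}$ on $(0,1]$. With $\zeta:=\sqrt{9\eta^3/8}$,

$$D(z^2/\omega^2)\to\Big(\frac{\sin\zeta z}{\zeta z}\Big)^4\quad\text{locally uniformly in }\mathbb C. \tag{9}$$

*Upper bound.* Let $H$ be admissible with $H(0)=1+2\Lambda$. By Lemma 4 and part (i), $|H(1/k)|$ is bounded uniformly in $d$ and in all $k\ge1$.

Apply Lemma 5(a),(d) to $Q(x):=(HD)(x^2)$ with $J:=d+3m$. By (8), the sum in (d) is $O(m^{-3/2})$. Moreover $\rho(z/\omega)\to0$ locally uniformly, and $\omega_J/\omega\to\tau:=(1+3\eta)^{3/2}$. So the even polynomials

$$g_d(z):=(HD)\big((z^2+b_d^2)/\omega^2\big)$$

are locally uniformly bounded, and $\limsup_d|g_d(z)|\le Ce^{\tau|z|}$ with $C$ independent of $z$. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an even entire function $g$ of exponential type at most $\tau$.

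We have $|g_d|\le1$ at the points $z_k:=(\omega^2/k-b_d^2)^{1/2}$, $k\in[N]$. Here $z_N=0$ and $z_1\to\infty$. On bounded sets the gaps $z_k^2-z_{k+1}^2=\omega^2/(k(k+1))$ are $O(\omega^{-2})$. Therefore $|g|\le1$ on $\mathbb R$.

Since $g_d(ib_d)=1+2\Lambda$ and $g_d(0)\le1$, along the subsequence we get

$$\frac{2\Lambda}{b_d^2}\le\frac{g_d(ib_d)-g_d(0)}{b_d^2}\longrightarrow\sum_{j\ge1}(-1)^j\,\frac{b^{2j-2}}{(2j)!}\,\frac{d^{2j}g}{dz^{2j}}(0)\le\Psi(\tau),$$

by Bernstein's inequality. Letting $\eta\to0$ gives $\limsup2\Lambda/b_d^2\le\Psi(1)$.

*Lower bound.* Now take $J:=d-1-3m$ and $\tau:=(1-3\eta)^{3/2}$. The function $\cos(\tau\sqrt{z^2-b^2})-\cos\tau z$ is even and entire, of exponential type at most $\tau$. On $\mathbb R$ it is real and $O(1/|z|)$. By the Paley–Wiener theorem it equals $\int_0^\tau\chi(s)\cos(sz)\,ds$ for some real $\chi\in L^2$, with $\chi=0$ if $b=0$.

Put $j(s):=\lfloor(s/\tau)^{2/3}J\rfloor$, so that $\omega_{j(s)}/\omega\to s$ uniformly on $[0,\tau]$. Define a polynomial $H_d$ of degree at most $d-1$ by

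$$H_d(x^2):=D(x^2)\Big(C_J(x)+\int_0^\tau\chi(s)\,C_{j(s)}(x)\,ds\Big).$$

By Lemma 5(a),(b), relation (9) and Vitali's theorem,

$$u_d(z):=H_d(z^2/\omega^2)\longrightarrow u(z):=\cos\big(\tau\sqrt{z^2-b^2}\big)\Big(\frac{\sin\zeta z}{\zeta z}\Big)^4$$

locally uniformly in $\mathbb C$. At the nodes $z=\omega/\sqrt k$, Lemma 5(c) and (8) give $|u_d(z)|\le C/z$, with $C$ independent of $d$ and $k$. The nodes with $k\in[N]$ lie in $[b_d,\infty)$. Let $B_d:=\max_{k\in[N]}|H_d(1/k)|$. By Lemma 4, $1+2\Lambda\ge H_d(0)/B_d$.

Suppose $b>0$. Then $|u|\le1$ on $[b,\infty)$, so $B_d\le1+o(1)$. On the other hand, $H_d(0)\to\cosh\tau b$.

Suppose $b=0$. Then $H_d(0)=1$, $|u|<1$ on $(0,\infty)$, and

$$u(z)=1-(\tau^2/2+2\zeta^2/3)z^2+O(z^4).$$

The functions $(u_d-1)/z^2$ converge locally uniformly to $(u-1)/z^2$. So there is $z_0>0$ such that $0\le u_d(z)\le1-\tau^2z^2/2$ on $[0,z_0]$ for large $d$. At the nodes beyond $z_0$, $|u_d|$ stays below a constant less than 1. Hence $B_d\le1-\tau^2b_d^2/2$ for large $d$.

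In both cases $\liminf2\Lambda/b_d^2\ge\Psi(\tau)$. Letting $\eta\to0$ completes the proof. ∎

## 4 Conclusion

Theorems 3 and 4 determine how high one must go in the hierarchies to guarantee a given accuracy. Fix $\varepsilon>0$. The least level that guarantees relative error at most $\varepsilon$ for all forms of degree $d$, in any number of variables, is the same for the four hierarchies of Theorem 1. Since $E(d,r)$ is nonincreasing in $r$, this level is

$$r=(1+o(1))\,\frac{2d^3}{9\,\operatorname{arsinh}^2\sqrt\varepsilon}\qquad(d\to\infty).$$

By comparison, (1) only guarantees this accuracy at a level that is superexponential in $d$.

The forms in Theorem 2 have many variables, as they must in view of the faster rates in fixed dimension [5, 12]. Any guarantee on the relative error that favours the semidefinite bound at a given level must therefore use the number of variables or some further structure of the form. We have not determined how many variables are needed for the semidefinite error to approach $\Lambda(d,r)$.
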